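# What Are Empty Samples Worth? A Cube-Root Law for Gradient Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized training can reduce gradient variance by mixing the samples of a batch before rounding. The block Householder quantizer of Chen et al. does so by storing large gradients in the rows of samples whose gradient is nearly zero. We ask how much such empty rows can help when the mixing matrix is chosen optimally. For a gradient with $N$ rows and $D$ columns, we show that the largest factor by which $\varepsilon N$ empty rows can reduce the optimal variance is
$$\Theta\Big(1+\big(\varepsilon^2(1+\varepsilon)\log D\big)^{1/3}\Big),$$
uniformly in $\varepsilon$, whenever $N^2\le D\le\exp\sqrt{N/\log N}$. Thus $N/\sqrt{\log D}$ empty rows are worth at most a constant factor, while $N$ empty rows can be worth $(\log D)^{1/3}$. In the same range, this determines the order of the integrality gap of saturated A-optimal design on symmetric polytopes with $2D$ facets.

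## 1 Introduction

Fully quantized training rounds the activation gradient of each layer stochastically. Chen, Gai, Yao, Mahoney and Gonzalez [1] bounded the added variance of the parameter gradient in terms of the variance of each quantizer. They then proposed multiplying the activation gradient by an invertible matrix before rounding, and posed the choice of that matrix as an optimization problem [1, Eq. (12)].

Their block Householder quantizer (BHQ) is a heuristic for this problem. It uses the observation that many samples have almost no gradient, so their rows can carry information about other samples. With one informative row among $M$, the variance falls by a factor of order $M$. This is also what one obtains by rounding $M$ copies of that row and averaging.

This raises a question: **can empty rows be worth more than repetition, and by how much?** Equivalently, how much is lost by removing them from the batch and then quantizing optimally?

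Redundant representations have been used to quantize networks [2, 3]. With a nonlinear encoder, they remove the logarithmic loss of a random rotation [4]. For linear encoders, recent work optimizes structured square transforms and proves nuclear-norm lower bounds [5, 6]. To our knowledge, the best square transform has not been sharply compared with the best redundant one.

Existing tools give three upper bounds on the gain from $r=\varepsilon N$ empty rows. Row subset selection gives $r+1$ [7]. Random rotation, as in [8], gives $O((1+\varepsilon)\log(ND))$. The basis constructed by Friedland, Naor and Youssef [9] for the Banach–Mazur distance to the cube, combined with Proposition 1 below, gives $O((1+\varepsilon)N^{1/3})$ when the redundant transform is a tight frame. Our contributions are as follows.

1. We prove the upper bound in the abstract whenever $\log^2D\le N$. The proof converts any redundant transform into a square one.
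2. We construct gradients that attain the bound, for every amount of padding.
3. We deduce a sharp $(\log D)^{1/3}$ integrality gap for A-optimal design on symmetric polytopes. On general design sets the gap is $N$ [10].
4. We give a linear-time quantizer that improves the variance bound of BHQ. Its guarantee is optimal, up to a constant, among guarantees that depend only on row magnitudes.

## 2 Framework for Padded Quantizers

Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c,C,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. The gradient is a nonzero matrix $G\in\mathbb R^{N\times D}$ with one row per sample and columns $g_1,\dots,g_D$, where $D\ge3$. We write
$$\|s\|_G=\max_j|\langle s,g_j\rangle|.$$

### 2.1 Matrix Quantizer

The quantizer of [1] forms $SG$, shifts it into $[0,B]$, rounds each entry stochastically, and undoes the shift and the transform. It is unbiased, and its variance is at most $\frac D4\|S^{-1}\|_F^2$. The problem posed in [1] is to minimize $\|S^{-1}\|_F^2$ subject to $SG$ having range at most $B$.

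This objective also describes an exact variance. If the grid is given a uniform random offset, at the cost of one bin, the variance equals $\frac D6\|S^{-1}\|_F^2$.

Row means can be absorbed into the zero points. For centered $G$, the range of $SG$ lies between $\|SG\|_{\max}$ and $2\|SG\|_{\max}$, and the same holds row by row. Up to scaling by $B^{-2}$ and a factor of at most $4$, we may therefore use the constraint $\|SG\|_{\max}\le1$.

### 2.2 Empty Rows

Append $r=\varepsilon N$ zero rows to $G$, and put $M=N+r$. The optimal value for the padded gradient is
$$\Phi_M(G)=\inf\big\{\operatorname{tr}(S^\top S)^{-1}:\ S\in\mathbb R^{M\times N},\ \operatorname{rank}S=N,\ \|SG\|_{\max}\le1\big\}. \tag{1}$$
To see this, write a square transform of the padded gradient as $[S,S']$. The constraint involves only $S$. The first $N$ rows of $[S,S']^{-1}$ form a left inverse of $S$, so their squared Frobenius norm is at least $\operatorname{tr}(S^\top S)^{-1}$. Conversely, this value is approached when $S'$ is a large multiple of an orthonormal basis of $(\operatorname{range}S)^\perp$.

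We have $\Phi_M(G)\ge\max_j|g_j|^2/M>0$. Define
$$\operatorname{Gain}_r(G)=\Phi_N(G)/\Phi_{N+r}(G).$$
Adding zero rows to $S$, or stacking $t$ copies of $S$, gives
$$\Phi_{M+1}\le\Phi_M,\qquad \Phi_{tM}\le\Phi_M/t. \tag{2}$$
Repetition therefore provides a gain of order $1+\varepsilon$.

## 3 Theoretical Results

Proofs are in Appendix B. Put
$$\rho(\varepsilon,L)=1+\big(\varepsilon^2(1+\varepsilon)L\big)^{1/3}.$$

### 3.1 Upper Bound

**Theorem 1** (Limit of padding). *For every $G$ and every $r=\varepsilon N\ge0$,*
$$\operatorname{Gain}_r(G)\le C\min\Big\{\Big(1+\frac{\log^2D}{N}\Big)\rho(\varepsilon,\log D),\ \ \rho(\varepsilon,N)\Big\}.$$

The theorem makes no assumption on the entries, rank or conditioning of $G$. Its second bound shows that $\sqrt N$ empty rows give at most a constant gain, however large $D$ is.

### 3.2 Lower Bound

**Theorem 2** (Benefit of padding). *Let $N\ge8$ and $N\le D\le\exp\sqrt{N/\log N}$. For every $r=\varepsilon N\ge0$, there is a nonzero $G\in\mathbb R^{N\times D}$ with centered rows such that*
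$$\operatorname{Gain}_r(G)\ge c\,\rho\big(\varepsilon,\log(D/N)\big).$$

When $D\ge N^2$, we have $\log(D/N)\ge\frac12\log D$, so the bounds match.

**Corollary 1** (Cube-root law). *For $N\ge8$, $N^2\le D\le\exp\sqrt{N/\log N}$ and every $r=\varepsilon N\ge0$,*
$$c\,\rho(\varepsilon,\log D)\le\sup_G\operatorname{Gain}_r(G)\le C\,\rho(\varepsilon,\log D).$$

The condition $D\ge N^2$ can be weakened to $D\ge N^{1+\delta}$, with $c$ depending on $\delta>0$. There are three regimes.

| Empty rows per informative row | Order of the largest gain |
|---|---|
| $\varepsilon\le(\log D)^{-1/2}$ | $1$ |
| $(\log D)^{-1/2}\le\varepsilon\le1$ | $(\varepsilon^2\log D)^{1/3}$ |
| $\varepsilon\ge1$ | $\varepsilon(\log D)^{1/3}$ |

In the middle regime, a vanishing fraction of empty rows can reduce the optimal variance by an unbounded factor. Since each bit changes the variance by about a factor of four, doubling the number of rows is worth at most $\frac16\log_2\log D+O(1)$ bits, and this is attained.

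### 3.3 Case Study: A-optimal Design

Problem (1) chooses $M$ points in the symmetric polyhedron $\{s:\|s\|_G\le1\}$ to minimize the A-optimality criterion. The case $M=N$ is called *saturated*. The standard convex relaxation is
$$\Psi(G)=\inf_\mu\operatorname{tr}\big(\mathbb E_{s\sim\mu}ss^\top\big)^{-1},$$
where $\mu$ ranges over finitely supported probability measures on the polyhedron. Approximating the weights by rationals gives $\Psi=\inf_MM\Phi_M$.

For arbitrary finite design sets, the worst-case ratio between the saturated optimum and its relaxation is $N$ [10]. Here it is much smaller.

**Corollary 2** (Integrality gap). *If $\log^2D\le N$, then*
$$\Psi(G)\le N\Phi_N(G)\le C(\log D)^{1/3}\,\Psi(G).$$
*The upper bound is sharp up to a constant in the range of Corollary 1.*

The upper bound follows from Theorem 1 and $\rho(\varepsilon,\log D)\le2(M/N)(\log D)^{1/3}$. Sharpness follows from Theorem 2 with $r=N$.

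## 4 Quantizers without Padding

We prove Theorem 1 using two constructions. The first replaces the constraint on every row of $S$ by an average constraint. The second removes the redundant rows.

### 4.1 Spreading Quantizer

Take a large row and $m$ small rows, each scaled to $[-1,1]$. Denote their entries in one column by $y_0$ and $y_1,\dots,y_m$. Bars denote averages over the indices $1,\dots,m$. The map
$$u_0=\bar y,\qquad u_t=y_0+y_t-\bar y\quad(1\le t\le m) \tag{3}$$
has inverse
$$y_0=\bar u,\qquad y_t=u_0+u_t-\bar u.$$
All outputs lie in $[-3,3]$. The large entry is recovered by averaging $m$ rounded values, and the small entries lose only a constant factor in accuracy.

**Proposition 1** (Spreading). *Let $S\in\mathbb R^{N\times N}$ be invertible, with rows $s_i^\top$, and let $a_i$ be the columns of $S^{-1}$. Then*
$$\Phi_N(G)\le\frac{36}N\Big(\sum_i|a_i|\,\|s_i\|_G\Big)^2\le\frac{36}N\|S^{-1}\|_F^2\sum_i\|s_i\|_G^2.$$

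Let $b_i$ be the largest absolute entry in row $i$ of $G$. Taking $S=I$ gives the bound $36(\sum_ib_i)^2/N$. In the motivating example of [1], one row has magnitude $b_1$ and the others have magnitude $b_2$. The bounds have the following orders.

| Per-sample [1] | Householder [1] | Spreading |
|---|---|---|
| $b_1^2+Nb_2^2$ | $b_1^2/N+N^2b_2^2$ | $b_1^2/N+Nb_2^2$ |

No bound in terms of the $b_i$ alone is better by more than a constant. Take $G=\operatorname{diag}(b)H$, where $H$ consists of $N$ zero-sum rows of a Hadamard matrix of order $D$. For every feasible square $S$, the nuclear-norm inequality, used similarly in [6], gives
$$\sqrt D\sum_ib_i=\|G\|_*\le\|S^{-1}\|_F\|SG\|_F\le\sqrt{ND}\,\|S^{-1}\|_F.$$

### 4.2 Determinantal Quantizer

Whiten a feasible redundant transform so that its rows $x_1,\dots,x_M$ satisfy $\sum_ax_ax_a^\top=I$. Fix $\lambda>0$ and $0<p<1$, and put $\theta=p/(1-p)$. Sample $\mathcal I\subseteq\{1,\dots,M\}$ with
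$$\Pr(\mathcal I)\propto\theta^{|\mathcal I|}\det\Big(\lambda I+\sum_{a\in\mathcal I}x_ax_a^\top\Big),
\qquad R=\Big(\lambda I+\sum_{a\in\mathcal I}x_ax_a^\top\Big)^{-1}.$$
This is the regularized determinantal process of Dereziński, Liang and Mahoney [11]. Parts (a) and (b) below are standard calculations for it. Part (c) lets us control all columns of the gradient simultaneously.

**Proposition 2** (Resolvent moments).

*(a) $\mathbb ER=I/(\lambda+p)$.*

*(b) $|\mathcal I|-N$ is distributed as the difference of independent variables $\operatorname{Bin}(r,p)$ and $\operatorname{Bin}(N,\beta)$, where $\beta=\lambda(1-p)/(\lambda+p)$.*

*(c) If $|\langle x_a,h\rangle|\le1$ for all $a$, then for every integer $q\ge1$,*
$$\big(\mathbb E(h^\top Rh)^q\big)^{1/q}\le\frac{2M}p+\frac q{\lambda^2}.$$

We tune $p$ and $\lambda$ so that usually at most $N$ rows are selected. The resulting square matrix has small singular values, which we raise by adding a random rotation between the corresponding singular subspaces. By (c), every column of the whitened gradient has a small projection onto the right singular subspace, so this repair adds little to the dynamic range. Proposition 1 then balances the rows.

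Regularizing a determinant and then completing a basis is also the strategy of [9], which uses a maximizer and a deterministic completion. The dependence on $\log D$ here comes from the random completion and from (c).

### 4.3 Computational Overhead

The spreading quantizer takes $O(ND)$ operations, as BHQ does. The determinantal construction uses dense linear algebra and starts from a given redundant transform. We use it to compare the two optima, and do not give an algorithm for finding the optimal redundant transform.

## 5 Conclusions

In the range of Corollary 1, empty rows can outperform repetition by more than a constant exactly when their number is much larger than $N/\sqrt{\log D}$. Their largest advantage has order $(\log D)^{1/3}$. The sharp order remains open when $D=N^{1+o(1)}$, and in general when $D$ exceeds the range of Theorem 2. We have not optimized constants or run training experiments.

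## Broader Impact

These results may inform whether a low-bitwidth system retains samples with negligible gradients. The lower bound uses constructed gradients and does not predict gains on real networks.

## Appendix A. Preliminary Knowledge

**Fact 1** [7]. A matrix $S\in\mathbb R^{M\times N}$ of rank $N$ has an $N\times N$ row submatrix $S'$ with $\|S'^{-1}\|_F^2\le(M-N+1)\operatorname{tr}(S^\top S)^{-1}$.

**Fact 2** [12]. For $1\le k\le n/2$, the $k$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Ck/\sqrt n$, with probability at least $1-Ce^{-ck^2}$.

**Fact 3** [13]. Each of the following has probability at least $1-e^{-t^2/2}$.

- An $r\times n$ standard Gaussian matrix, $r\le n$, has all $r$ singular values at least $\sqrt n-\sqrt r-t$.
- A standard Gaussian vector is within distance $t$ of a given set of Gaussian measure at least $1/2$.

**Fact 4** [14]. For a probability measure on $\mathbb R^N$ and $0<\delta<1$, there are at most $CN\delta^{-1}\log(2/\delta)$ points of its support that together meet every closed halfspace of measure at least $\delta$.

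**Fact 5.** If $\omega$ is uniform on the unit sphere of $\mathbb R^m$, then
$$\mathbb E\max_{j\le D}\langle\omega,v_j\rangle^2\le C\,\frac{\min(m,\log D)}m\max_j|v_j|^2.$$
This follows from Cauchy–Schwarz and the Gaussian maximal inequality, by writing a standard Gaussian vector as its length times $\omega$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Choose $b_i>\|s_i\|_G$, replace $s_i$ by $s_i/b_i$, and replace $a_i$ by $b_ia_i$. Now $\|SG\|_{\max}\le1$. Let $w_i$ be the length of the rescaled $a_i$, and let $\bar w$ be the mean of the $w_i$.

Call $i$ *large* if $w_i\ge2\bar w$, and *small* otherwise. At least $N/2$ indices are small. Assign to each large $i$ its own group of $m_i=\lfloor w_i/(2\bar w)\rfloor$ small indices. This is possible because $\sum_im_i\le N/2$.

Let $T$ apply (3) on each group and the identity elsewhere. Each row of $T$ has $\ell_1$ norm at most $3$. Row $t_i^\top$ of $T^{-1}$ has squared length $1/m_i$ if $i$ is large, and at most $2$ if $i$ is small. In both cases $|t_i|^2\le4\bar w/w_i$.

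For independent uniform signs $\xi_i$, the matrix $S'=\frac13T\operatorname{diag}(\xi)S$ is feasible, and
$$\mathbb E\|S'^{-1}\|_F^2=9\,\mathbb E\Big\|\sum_i\xi_ia_it_i^\top\Big\|_F^2=9\sum_iw_i^2|t_i|^2\le36\,\bar w\sum_iw_i.$$
Letting each $b_i$ decrease to the original $\|s_i\|_G$ proves the first inequality. The second is Cauchy–Schwarz. ∎

### B.2 Proof of Proposition 2

For $a\notin\mathcal I$, the rank-one update formulas give
$$\Pr(\mathcal I\cup a)=\theta(1+x_a^\top Rx_a)\Pr(\mathcal I),\qquad R(\mathcal I\cup a)\,x_a=\frac{Rx_a}{1+x_a^\top Rx_a}.$$
We also have $\sum_{a\in\mathcal I}Rx_ax_a^\top=I-\lambda R$. Reindexing the sum over pairs $(\mathcal I,a)$ therefore gives, for any function $\phi$,
$$\mathbb E\big[\phi(\mathcal I)(I-\lambda R)\big]=\theta\,\mathbb E\sum_{a\notin\mathcal I}\phi(\mathcal I\cup a)\,Rx_ax_a^\top. \tag{4}$$
Moreover,
$$\sum_{a\notin\mathcal I}Rx_ax_a^\top=(1+\lambda)R-I. \tag{5}$$

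**(a)** Take $\phi=1$ in (4), substitute (5), and solve for $\mathbb ER$.

**(b)** The determinant is affine in each indicator $\mathbf 1_{a\in\mathcal I}$. Its mean under independent Bernoulli($p$) indicators is therefore $(\lambda+p)^N$. Hence the normalizing constant is
$$Z(\theta)=(1+\theta)^M(\lambda+p)^N=(1+\theta)^r\big(\lambda+(1+\lambda)\theta\big)^N.$$
The generating function $\mathbb Ez^{|\mathcal I|}=Z(z\theta)/Z(\theta)$ is that of an independent sum $\operatorname{Bin}(r,p)+\operatorname{Bin}(N,1-\beta)$.

**(c)** Assume $h\ne0$. Put $f=h^\top Rh$, $t_a=\langle x_a,Rh\rangle$ and $y_a=\langle x_a,h\rangle$. Then
$$|h|^2=\sum_ay_a^2\le M,\qquad\sum_at_a^2=|Rh|^2\le f/\lambda.$$
Adding $a\notin\mathcal I$ changes $f$ to
$$f_a=f-\frac{t_a^2}{1+x_a^\top Rx_a}\in(0,f].$$
Thus, for each integer $j\ge0$,
$$0\le1-(f_a/f)^j\le\min(1,jt_a^2/f)\le|t_a|\sqrt{j/f}.$$
By (5), $\sum_{a\notin\mathcal I}t_ay_a\ge f-M$. Since $|y_a|\le1$,
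$$\sum_{a\notin\mathcal I}f_a^jt_ay_a\ge f^j\Big(f-M-\frac{\sqrt{jf}}\lambda\Big)\ge f^j\Big(\frac f2-M-\frac j{2\lambda^2}\Big).$$
Take $\phi=f^j$ in (4), and multiply by $h^\top$ on the left and $h$ on the right. The left side is at most $M\,\mathbb Ef^j$. Using $1+1/\theta=1/p$, we obtain
$$\mathbb Ef^{j+1}\le\Big(\frac{2M}p+\frac j{\lambda^2}\Big)\mathbb Ef^j.$$
Iterating over $j=0,\dots,q-1$ proves (c). ∎

### B.3 Proof of Theorem 1

Write $\ell=\log D$. Fix $L\in\{\ell,N\}$ and put $\rho=\rho(\varepsilon,L)$, so that $\rho\ge1+\varepsilon$. If $N<96$, Fact 1 gives $\operatorname{Gain}_r\le r+1\le96\rho$. We assume $N\ge96$.

**Whitening.** Let $S_*\in\mathbb R^{M\times N}$ be feasible in (1), and put $\Sigma=S_*^\top S_*$. Let $x_a^\top$ be the rows of $S_*\Sigma^{-1/2}$, and set $h_j=\Sigma^{1/2}g_j$. Then
$$\sum_ax_ax_a^\top=I,\qquad|\langle x_a,h_j\rangle|\le1,\qquad|h_j|^2\le M.$$

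**Sampling.** Apply Proposition 2 with
$$p=\frac1{8\rho},\qquad k=\max(rp,12),\qquad\lambda=\frac{8kp}N.$$
We have $pM\le N/8$, so $k\le N/8$ and $\lambda\le p$. Thus $d:=N\beta\ge N\lambda/(4p)=2k$. By (b) and Chebyshev's inequality,
$$\Pr(|\mathcal I|>N)\le\frac{k+d}{(d-k)^2}\le\frac3k\le\frac14.$$

Define
$$Y=\lambda^2\min\Big\{\ell\max_jh_j^\top Rh_j,\ M\operatorname{tr}R\Big\}.$$
Part (c) with $q=\lceil\ell\rceil$ gives
$$\mathbb E\max_jh_j^\top Rh_j\le D^{1/q}\Big(\frac{2M}p+\frac q{\lambda^2}\Big)\le C\Big(\frac Mp+\frac\ell{\lambda^2}\Big).$$
Part (a) gives $\mathbb E\operatorname{tr}R\le N/p$. Put $\eta=\ell^2$ for the choice $L=\ell$, and $\eta=0$ for the choice $L=N$. In both cases,
$$\mathbb EY\le C(L\lambda^2M/p+\eta).$$
If $k=rp$, then
$$L\lambda^2M/p=64L\varepsilon^2(1+\varepsilon)p^3N\le N/8.$$
If $k=12$, the same quantity is at most $CL/N\le C(N+\eta)$, because $pM\le N/8$. Hence $\mathbb EY\le C(N+\eta)$.

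Apply Markov's inequality twice, each time with failure probability at most $1/4$. We obtain a set $\mathcal I$ such that
$$|\mathcal I|\le N,\qquad\operatorname{tr}(\Sigma^{-1}R)\le\frac4p\operatorname{tr}\Sigma^{-1},\qquad Y\le C(N+\eta). \tag{6}$$

**Completion.** Let $T_0$ be the $N\times N$ matrix whose rows are the $x_a^\top$, $a\in\mathcal I$, followed by zero rows. Then $R=(T_0^\top T_0+\lambda I)^{-1}$. Let $m$ be the number of singular values of $T_0$ that are at most $\sqrt\lambda$. Let $U,V\in\mathbb R^{N\times m}$ contain the corresponding left and right singular vectors. We have
$$VV^\top\preceq2\lambda R,\qquad m\le2\lambda\operatorname{tr}R. \tag{7}$$
For a Haar orthogonal $O\in\mathbb R^{m\times m}$, set
$$T=T_0+2\sqrt\lambda\,UOV^\top,$$
with $T=T_0$ if $m=0$.

In the singular bases of $T_0$, the matrix $T$ is block diagonal. The modified block has all singular values at least $\sqrt\lambda$. The other block is unchanged, and its singular values exceed $\sqrt\lambda$. Consequently $(T^\top T)^{-1}\preceq2R$. By (6), the matrix $S=T\Sigma^{1/2}$ satisfies, for every $O$,
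$$\|S^{-1}\|_F^2=\operatorname{tr}\big(\Sigma^{-1}(T^\top T)^{-1}\big)\le64\rho\operatorname{tr}\Sigma^{-1}. \tag{8}$$

Let $u_i^\top$ and $s_i^\top$ be the rows of $U$ and $S$. Then
$$\|s_i\|_G\le1+2\sqrt\lambda\max_j|\langle O^\top u_i,V^\top h_j\rangle|.$$
Since $\sum_i|u_i|^2=m$, Fact 5 gives
$$\mathbb E_O\sum_i\|s_i\|_G^2\le2N+C\lambda\min(m,\ell)\max_j|V^\top h_j|^2\le2N+CY.$$
The last step uses (7) and $|h_j|^2\le M$. Fix an $O$ for which the sum is at most its mean. Proposition 1, (6) and (8) now give
$$\Phi_N(G)\le C\rho\,(1+\eta/N)\operatorname{tr}\Sigma^{-1}.$$
Taking the infimum over $S_*$ proves both bounds. ∎

### B.4 Proof of Theorem 2

We follow the approach to Banach–Mazur lower bounds in [12, 15, 16], which combines a discretization of coefficients with estimates for small singular values. The additional step is to enforce the required constraints using only $D$ columns. Lemma 1 does this with a peakedness argument in the manner of [17] and an epsilon-net argument as in [18].

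**Lemma 1.** *Let $F\in\mathbb R^{M\times N}$ have orthonormal columns, and let $q\ge1$. There is a symmetric set $\mathcal G\subseteq\{g:\|Fg\|_\infty\le1\}$ of size at most $Ne^{C_1q}$ with the following property. Whenever $\max_{g\in\mathcal G}|\langle s,g\rangle|\le1$, we can write*
$$s=4F^\top(u+v),\qquad\|u\|_1\le1,\quad|v|\le q^{-1/2}.$$

*Proof.* Let $\psi(t)=\cos(\pi t/2)\mathbf 1_{|t|\le1}$. This function is even and log-concave, and $\int\psi^2=1$. Put $\varphi(g)=\prod_a\psi((Fg)_a)$, and let $\nu$ be the probability measure with density proportional to $\varphi^2$.

We first show that if $\|Fx\|_\infty\le1/4$, then
$$\int\varphi(g+x)\varphi(g-x)\,dg\ge e^{-8|x|^2}\int\varphi^2. \tag{9}$$
For $|z|\le1/4$, the even log-concave function
$$\psi(t+z)\psi(t-z)=\big(\psi(t)^2-\sin^2(\pi z/2)\big)_+$$
has the form $\psi(t)^2\chi_z(t)$, where $\chi_z$ is nonincreasing in $|t|$. Its integral is at least
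$$1-2\sin^2(\pi z/2)\ge1-\pi^2z^2/2\ge e^{-8z^2}.$$

Starting from $\varphi^2$, replace the factors $\psi^2$ one at a time by $\psi^2\chi_z$, with $z=(Fx)_a$ in factor $a$. Zero rows of $F$ can be ignored. At step $a$, the product of the other factors is even and log-concave. By Prékopa's theorem, its integral $w(t)$ over the hyperplane $(Fg)_a=t$ is even and log-concave, hence nonincreasing in $|t|$. Chebyshev's integral inequality for the density $\psi^2$ gives
$$\int\psi^2\chi_zw\ge\Big(\int\psi^2\chi_z\Big)\Big(\int\psi^2w\Big)\ge e^{-8z^2}\int\psi^2w.$$
Multiplying over $a$ and using $|Fx|=|x|$ proves (9).

The integrand on the left of (9) is even in $g$. At least half of its integral therefore lies in $\{\langle s,g\rangle\ge0\}$, for any $s$. Cauchy–Schwarz on this halfspace yields
$$\nu\{g:\langle s,g\rangle\ge\langle s,x\rangle\}\ge\tfrac14e^{-16|x|^2}.$$
This is at least $e^{-q}/4$ if also $|x|\le\sqrt q/4$. By Fact 4, a symmetric set $\mathcal G$ of at most $Ne^{C_1q}$ points in the support of $\nu$ meets all these halfspaces.

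Suppose $\max_{g\in\mathcal G}|\langle s,g\rangle|\le1$. Then $\langle s,x\rangle\le1$ for all such $x$. By homogeneity,
$$\langle s,x\rangle\le4\max\big(\|Fx\|_\infty,\ |Fx|/\sqrt q\big)\qquad\text{for all }x.$$
Extend the functional $Fx\mapsto\langle s,x\rangle/4$ to $\mathbb R^M$ by Hahn–Banach. The dual unit ball of $\max(\|\cdot\|_\infty,|\cdot|/\sqrt q)$ is the convex hull of the $\ell_1$ unit ball and the Euclidean ball of radius $q^{-1/2}$. This gives the decomposition. ∎

**Lemma 2.** *Let $N$ be sufficiently large, $r\le N/8$, and $1\le k\le r/4$. Fix $X\in\mathbb R^{N\times M}$ with $\|X\|_F^2\le N$, and let $\Gamma\in\mathbb R^{r\times M}$ be standard Gaussian. With probability at least $1-Ce^{-ck^2}$, there is a $k$-dimensional subspace of $\ker\Gamma$ on which*
$$|Xy|\le\frac{Ck}{\sqrt{rN}}\,|y|.$$

*Proof.* Order a full basis of right singular vectors of $X$ by decreasing singular value. Let $K_0$ be the span of the last $r$ vectors, and let $K_1$ be the span of those with indices $N/2<i\le N$. These spaces are orthogonal. The matrix $X$ vanishes on $K_0$ and has norm at most $\sqrt2$ on $K_1$.

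The restriction $\Gamma|_{K_0}$ is an $r\times r$ standard Gaussian matrix. By Fact 2, except with probability $Ce^{-ck^2}$, there is a $2k$-dimensional space $V_0\subseteq K_0$ on which $|\Gamma v|\le Ck|v|/\sqrt r$.

The restriction $\Gamma_1=\Gamma|_{K_1}$ has size $r\times\lceil N/2\rceil$. By Fact 3, the set of matrices of this size whose singular values are all at least $\sqrt N/4$ has Gaussian measure at least $1/2$. Hence, except with probability $e^{-Nk/128}$, the matrix $\Gamma_1$ is within Frobenius distance $\sqrt{Nk}/8$ of this set.

The vector of singular values is $1$-Lipschitz in the Frobenius norm, by Mirsky's inequality. So at most $k$ singular values of $\Gamma_1$ are below $\sqrt N/8$. Let $W\subseteq\mathbb R^r$ be the span of the left singular vectors for the others. It has codimension at most $k$.

The space $\{v\in V_0:\Gamma v\in W\}$ has dimension at least $k$. For $v$ in this space, put $w=\Gamma_1^+\Gamma v\in K_1$ and $y=v-w$, where $\Gamma_1^+$ is the pseudoinverse. Then
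$$\Gamma y=0,\qquad|y|\ge|v|,\qquad|Xy|=|Xw|\le\sqrt2\,|w|\le\frac{Ck}{\sqrt{rN}}|v|.$$
The map $v\mapsto y$ is linear and injective, which proves the lemma. ∎

**The case $r\le N/8$.** We may take $C_1\ge1$. Set
$$q=\lfloor\log(D/N)/C_1\rfloor,\qquad\tau=(\varepsilon^2q)^{1/3}.$$
Then $\rho(\varepsilon,\log(D/N))\le C(1+\tau)$. The gain is always at least $1$, so we may assume that $\tau$ exceeds a large absolute constant. In particular, $q$ and $N$ are large.

Put $k=\lceil r/\tau\rceil$. Direct calculation gives
$$(r/\tau)^2=\tau N^2/q,\qquad(r/\tau)^3=rN^2/q. \tag{10}$$
Thus $r/\tau\ge1$ and $k\le2r/\tau\le r/4$.

Let $\mathcal X$ be the set of $N\times M$ matrices in which each row is an average of $q$ vectors from $\{0,\pm e_1,\dots,\pm e_M\}$, with repetition allowed. Every $X\in\mathcal X$ has $\|X\|_F^2\le N$. Since $q^2\log N\le N$,
$$\log|\mathcal X|\le qN\log(2M+1)\le2qN\log N\le2N^2/q.$$
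By (10), the failure probability in Lemma 2 is at most $C\exp(-c\tau N^2/q)$. For large $\tau$, a union bound gives a matrix $\Gamma$ of rank $r$ for which the conclusion of Lemma 2 holds for every $X\in\mathcal X$.

Let the columns of $F$ be an orthonormal basis of $\ker\Gamma$. Take the points from Lemma 1 as the columns of $G$, and add zero columns until there are $D$. The rows of $G$ are centered. The transform $F$ is feasible, so
$$\Phi_M(G)\le N. \tag{11}$$

Now let $S$ be any feasible square transform, and decompose its rows by Lemma 1. Every $u$ with $\|u\|_1\le1$ is the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_M\}$. An average of $q$ independent copies has mean squared error at most $1/q$, so some such average is within $q^{-1/2}$ of $u$. This is Maurey's empirical method. It follows that
$$S=4(X+\Delta)F,\qquad X\in\mathcal X,\qquad\|\Delta\|_F^2\le4N/q.$$

Choose $V\in\mathbb R^{N\times k}$ with orthonormal columns such that $FV$ spans the subspace given by Lemma 2 for this $X$. By (10),
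$$\|SV\|_F^2\le C\Big(\frac{k^3}{rN}+\frac Nq\Big)\le\frac{Ck^3}{rN}.$$
On the other hand,
$$k=\operatorname{tr}(V^\top S^{-1}SV)\le\|S^{-1}\|_F\|SV\|_F.$$
Therefore $\|S^{-1}\|_F^2\ge crN/k\ge c\tau N$. Together with (11), this gives $\operatorname{Gain}_r(G)\ge c\tau$, as required.

**The case $r>N/8$.** Take the gradient obtained for $r_0=\lfloor N/8\rfloor\ge N/16$. By (2),
$$\operatorname{Gain}_r(G)\ge\Big\lfloor\frac{N+r}{N+r_0}\Big\rfloor\operatorname{Gain}_{r_0}(G)\ge c(1+\varepsilon)\big(1+\log^{1/3}(D/N)\big)\ge c\,\rho\big(\varepsilon,\log(D/N)\big).$$
This completes the proof. ∎
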